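# On the Capacity of the Phase-Fading Half-Duplex Multiple-Relay Channel When the Relays Are Near the Source

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider the phase-fading half-duplex multiple-relay channel (HD-MRC) with any number of relays, all links present, and a schedule fixed in advance. We assume that the links among the source and the relays are sufficiently strong relative to the links to the destination, in a sense made explicit. For phase-shift keyed (PSK) and constant-envelope inputs, the capacity is then exactly the value of a linear program. It is achieved by partial decode-forward with at most one relay listening at a time. Under a power constraint alone, when the total signal-to-noise ratio $\varepsilon$ at the destination is small, the same program gives the capacity to within a term exponentially small in $1/\varepsilon$. For a class of balanced networks we obtain the power-constrained capacity exactly, without requiring small $\varepsilon$. Every exact capacity found here lies strictly below the cut-set bound.

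**Index Terms**—Capacity, cut-set bound, half duplex, multiple-relay channel, partial decode-forward, phase fading, scheduling.

## I. Introduction

Kramer, Gastpar, and Gupta [1] showed that decode-forward (DF) achieves the capacity of the full-duplex phase-fading relay network when the relays are near the source. Ong, Motani, and Johnson [2] studied the half-duplex version, optimized the DF schedule, and found that DF stays below the cut-set bound. This leaves open the capacity, and which of the two bounds is loose.

We show that both are loose, and we identify the rate between them. The cut-set bound lets the destination combine its own observation with that of a listening relay. To realize this gain, the relay must forward some of its noise, which uses up rate on the final hop. When the relays are near the source, that cost is at least the gain. The correct bound therefore omits the destination's observation from a cut whenever a relay on the destination's side is listening.

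Our results concern schedules fixed in advance, and hold for any number of relays.

1. For PSK or constant-envelope inputs, we find the exact capacity for every fixed set of positive gains among the source and the relays, once the links to the destination are weak enough. For $M$-PSK, we also find it for any fixed links to the destination with sum capacity below $\frac13\log M$, once the other links are strong enough (Theorem 3). These conditions cover open sets of gains.
2. Under the power constraint of [2], with weak enough links to the destination, we find the capacity to within $e^{-\Omega(1/\varepsilon)}$ (Theorem 3). In comparison, as $\varepsilon\to0$, the cut-set bound is loose by $\Omega(\varepsilon^3)$ and DF by $\Omega(\varepsilon^2)$ (Theorem 5).
3. Under the power constraint, we obtain the exact capacity in closed form when the relays satisfy a balance condition and have strong enough incoming links (Theorem 4). Symmetric networks are balanced.
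4. For generic gains and weak enough links to the destination, an algorithm of cubic complexity solves the scheduling program (Theorem 5).

### A. Related Work

Exact capacities of half-duplex networks are known for degraded channels and for certain cascades, e.g., [3], [4]. For general Gaussian networks, the cut-set bound is achievable within a gap that grows with the number of nodes [5]. Cardone, Tuninetti, and Knopp [6] showed that this approximation needs at most one more state than there are relays.

The closest scheduling result is that of Jain, Cardone, and Mohajer [7]. In the linear deterministic model, they give conditions under which states with at most one transmitting relay, or at most one listening relay, are optimal. Like them, we use submodularity and a chain of tight cuts. Their result determines the Gaussian capacity only up to a gap linear in the number of relays.

The closest converse is that of El Gamal, Gohari, and Nair [8] for one relay. The telescoping identity and the noise penalty $\delta$ used below come from their work. We apply these to every cut of a network whose relays hear one another, and prove the single-letter inequalities that make the result tight. Other improvements of the cut-set bound, for primitive relay and diamond channels, are in [9], [10]. Some restriction on the gains is to be expected, since the capacity of a non-fading Gaussian relay network can be uncomputable [11].

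Our code combines flow-based relaying, as in [12], with multiple-access and backward decoding [13]. Our algorithm is an instance of the adaptive greedy method [14], and resembles routing by mutual-information accumulation [15].

## II. Channel Model

### A. Phase-Fading HD-MRC

Node $1$ is the source, node $D\ge3$ is the destination, and $\mathcal R=\{2,\dots,D-1\}$ is the set of relays. We call $\mathcal N=\{1\}\cup\mathcal R$ the *cluster*.

At time $t$, a set $L_t\subseteq\mathcal R$ of relays listens. The other relays transmit and observe nothing. The sequence $L_1,\dots,L_n$ is part of the code and is known to all nodes. Each $k\in L_t\cup\{D\}$ receives

$$\sum_{i\in\mathcal N\setminus L_t}\sqrt{S_{ik}}\,H_{ik}X_i+Z_k .$$

All $S_{ik}$ are positive, $Z_k\sim\mathcal{CN}(0,1)$, and $H_{ik}$ is uniform on the unit circle. Noises and phases are independent across links and time. Each receiver knows only its own incoming phases, which we include in its output $Y_k$.

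The message $W$ is uniform, each relay's input is a function of its past outputs, and the capacity $C$ is defined with vanishing average error probability. Rates are in nats, and $\Gamma(x)=\log(1+x)$.

We consider two input constraints, each with a *nominal* input distribution.

- **Power constraint.** As in [2], $E|X_{i,t}|^2\le1$ for all $i$ and $t$. Nominal inputs are independent $\mathcal{CN}(0,1)$.
- **$M$-PSK, $2\le M\le\infty$.** Inputs are $M$-th roots of unity, and $M=\infty$ denotes the whole unit circle (constant envelope). Nominal inputs are independent and uniform.

### B. Clustered Channels

Let $f_J(A)=I(X_A;Y_J)$ when the nodes in $A$ send nominal inputs and all other nodes are silent. Write $f_k$ for $f_{\{k\}}$. Under the power constraint, $f_k(A)=\Gamma(\sum_{i\in A}S_{ik})$.

Each $f_k$ is the rank function of a multiple-access channel, so it is submodular with $f_k(\emptyset)=0$. It is strictly increasing, because every input is correlated with the output given the phases. Define

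$$\varepsilon=\sum_{i\in\mathcal N}S_{iD},\qquad F=f_D(\mathcal N),\qquad \Delta_j=F-f_D(\mathcal N\setminus j),$$

$$\sigma=\min_{j\in\mathcal R,\ i\in\mathcal N\setminus j}S_{ij},\qquad \omega=\frac{\sigma}{1+\max_{j\in\mathcal R}\sum_{i\in\mathcal N\setminus j}S_{ij}} .$$

Let $\gamma$ be the smallest of the numbers

$$f_j(A\cup i)-f_j(A)\quad(i\notin A),\qquad f_j(A)+f_k(A)-f_{\{j,k\}}(A)\quad(A\ne\emptyset),$$

where the receivers $j\ne k$ are relays and are not among the transmitters. A number of the second kind is the mutual information between $Y_j$ and $Y_k$ given the phases. It is positive because these outputs are correlated. So $\gamma>0$, and $\gamma$ depends only on the links within the cluster. For $J\subseteq\mathcal R$ and $A\neq\emptyset$, the chain rule gives

$$f_J(A)\le\sum_{j\in J}f_j(A)-(|J|-1)\gamma. \tag{1}$$

**Definition 1.** The channel is *clustered* if $\gamma\ge3F$ and one of the following holds.

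- (a) The inputs are $M$-PSK with $M\le\infty$, and $\varepsilon\le\sigma/(2+4\sigma)$.
- (b) The inputs are $M$-PSK with $M<\infty$, and $\sigma\ge M^{2(D-1)}e^{16\varepsilon}$.
- (c) The inputs are power constrained, and $\varepsilon\le\omega/128$.

We set $\eta=0$ in cases (a) and (b), and $\eta=2e^{-\omega/(32\varepsilon)}$ in case (c).

*Remark 1.* Since $F\le\varepsilon$, any fixed cluster gives a clustered channel once $\varepsilon$ is small enough. For finite $M$, we have $\gamma\to\log M$ as $\sigma\to\infty$, by (14) below, the union bound, and Fano's inequality. So case (b) covers any fixed links to the destination with $3F<\log M$, once $\sigma$ is large enough.

## III. Upper Bound to the Capacity

A *cut* is a set $B$ with $1\in B\subseteq\mathcal N$. For $\boldsymbol\tau=(\tau_j)_{j\in\mathcal R}\ge0$, let $|\boldsymbol\tau|=\sum_j\tau_j$ and $\tau_0=1-|\boldsymbol\tau|$. Define

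$$c_B(\boldsymbol\tau)=\tau_0f_D(B)+\sum_{j\in B\cap\mathcal R}\tau_jf_D(B\setminus j)+\sum_{j\in\mathcal R\setminus B}\tau_jf_j(B). \tag{2}$$

If $|\boldsymbol\tau|\le1$, then $\boldsymbol\tau$ is a schedule: relay $j$ listens alone for a fraction $\tau_j$ of the time, and no relay listens for a fraction $\tau_0$. The cut-set bound would have $f_{\{j,D\}}(B)$ in place of $f_j(B)$. We also use the affine function (2) when $|\boldsymbol\tau|>1$.

By submodularity, $\sum_{j\in B}[f_D(B)-f_D(B\setminus j)]\le F$. Also, $f_j(B)-f_D(B)\ge\gamma-F$. So if $\gamma\ge3F$, then for $h\ge0$,

$$c_B(\boldsymbol\tau+h\mathbf 1)\ge c_B(\boldsymbol\tau)+Fh\quad(B\ne\mathcal N),\qquad c_{\mathcal N}(\boldsymbol\tau+h\mathbf 1)\ge c_{\mathcal N}(\boldsymbol\tau)-Fh. \tag{3}$$

Now take any code of length $n$, in which any sets of relays may listen together. Let $\tau_j$ be the fraction of time that relay $j$ listens. Let $\Xi$ consist of $W$ and all noises and phases at the relays. Put

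$$I_n=\tfrac1nI(W;Y_D^n),\qquad \delta=\tfrac1nI(\Xi;Y_D^n\mid W).$$

Thus $\delta$ is the rate at which the relays' noises and phases reach the destination.

**Lemma 1.** Every code satisfies

$$I_n\le c_{\mathcal N}(\boldsymbol\tau)-\delta. \tag{4}$$

If the channel is clustered, then

$$I_n\le c_B(\boldsymbol\tau)+\delta+\eta\qquad\text{for every cut }B\ne\mathcal N. \tag{5}$$

Under the power constraint, whether or not the channel is clustered, (5) holds for $B=\{1\}$ with $\eta=0$ provided that

$$S_{1D}\le\frac{a^2}{1+2a},\qquad\text{where } a=\min_{j\in\mathcal R}S_{1j}. \tag{6}$$

The proof is in Appendix B. By (3), whatever a code gains from $\delta>0$ can be gained at no greater cost by listening longer. This gives the converse.

**Theorem 1.** For a clustered channel,

$$C\le\max_{\boldsymbol\tau\ge0}\min_Bc_B(\boldsymbol\tau)+\eta .$$

*Proof.* Put $h=(\delta+\eta)/F$. By (3)–(5), $c_B(\boldsymbol\tau+h\mathbf1)\ge I_n-\eta$ for every cut, including $\mathcal N$. Fano's inequality completes the proof. ∎

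## IV. Lower Bound to the Capacity

Fix $\boldsymbol\tau\ge0$ with $|\boldsymbol\tau|\le1$. Divide each block into *segments* $j\in\{0\}\cup\mathcal R$ of relative lengths $\tau_j$. Only relay $j$ listens in segment $j$, and no relay listens in segment $0$.

In segment $j$, node $i\ne j$ sends data to the destination at rate $d_i^j\ge0$. If $i<j$, it also sends data to relay $j$ at rate $r_i^j\ge0$. Set $r_i^j=0$ for $i>j$.

These rates define a graph. It has an edge $i\to j$ with flow $\tau_jr_i^j$ and, for each segment $j$, an edge $i\to D$ with flow $\tau_jd_i^j$.

**Theorem 2.** Suppose that the flow is conserved at every relay. Suppose also that, for every segment $j$ and every $A\subseteq\mathcal N\setminus j$,

$$\sum_{i\in A}d_i^j\le f_D(A),\qquad\text{and, if }j\ne0,\qquad\sum_{i\in A}(d_i^j+r_i^j)\le f_j(A). \tag{7}$$

Then $C$ is at least the value of the flow.

*Proof.* The graph is acyclic, so the flow decomposes into paths from $1$ to $D$. Give each path a stream of independent submessages, at a rate slightly below its flow. The $b$-th submessage of a path crosses the $l$-th edge of that path in block $b+l-1$.

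In segment $j$ of a block, node $i$ sends one codeword from a fresh random codebook with the nominal distribution. The codeword is indexed by all submessages then crossing the node's edges for that segment. Within a block, different nodes carry different submessages, so their indices are independent.

Suppose that no error has occurred in earlier blocks. By the second condition in (7) and the multiple-access coding theorem [13], relay $j$ can decode all codewords in its segment. It keeps the submessages addressed to it.

The destination decodes from the last block backwards. A submessage addressed to a relay in block $b$ reaches the destination in a later block, and so is already known. The unknown indices in segment $j$ therefore have rates below $d_i^j$. They are decodable by the first condition in (7). The delay is less than $D$ blocks, and its cost vanishes as the number of blocks grows.

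To meet the power constraint, approximate the Gaussian distribution by finite constellations of power below one, and let a node with no data send zero. In each coordinate, the power averaged over the exponentially many codewords concentrates below one. Decoding errors add $o(1)$. ∎

## V. Optimal Schedules and the Capacity

### A. Clustered Channels

Define the linear program

$$R^*=\max_{\boldsymbol\tau\ge0,\ |\boldsymbol\tau|\le1}\ \min_Bc_B(\boldsymbol\tau). \tag{8}$$

Write $B_k=\{1,\dots,k\}$ and $B_0=\emptyset$.

**Lemma 2.** Let $\gamma\ge3F$.

1. If $\boldsymbol\tau\ge0$ and $|\boldsymbol\tau|\le1$, then $B\mapsto c_B(\boldsymbol\tau)$ is submodular.
2. Every optimal $\boldsymbol\tau$ satisfies $|\boldsymbol\tau|\le F/(\gamma-F)\le\frac12$ and $\tau_j\ge\Delta_j/(2f_j(\mathcal N\setminus j))>0$. The constraint $|\boldsymbol\tau|\le1$ can be dropped from (8).
3. For some optimal $\boldsymbol\tau$ and some numbering of the relays,

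$$c_{B_1}(\boldsymbol\tau)=c_{B_2}(\boldsymbol\tau)=\dots=c_{B_{D-1}}(\boldsymbol\tau)=R^*. \tag{9}$$

*Proof.* 1) Consider the contribution of segment $j$ to $c_B+c_{B'}-c_{B\cup B'}-c_{B\cap B'}$. If $j$ is in both cuts or in neither, it is nonnegative by submodularity of $f_D$ or $f_j$. If $j\in B\setminus B'$, it is $\tau_j$ times

$$[f_j(B')-f_j(B\cap B')]-[f_D((B\cup B')\setminus j)-f_D(B\setminus j)].$$

For incomparable cuts this is at least $\gamma-F>0$. This proves submodularity. The inequality is strict for incomparable cuts when all $\tau_j>0$.

2) Fix an optimal $\boldsymbol\tau$, and call a cut *tight* if its value is $R^*$. By submodularity, the intersection $B^\circ$ of all tight cuts is tight. Each relay $j\in B^\circ$ has $\tau_j=0$, since otherwise lowering $\tau_j$ would raise every tight cut. Hence

$$F\ge c_{\mathcal N}(\boldsymbol\tau)\ge c_{B^\circ}(\boldsymbol\tau)\ge|\boldsymbol\tau|(\gamma-F).$$

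So the constraint $|\boldsymbol\tau|\le1$ is inactive, and by concavity it can be dropped.

The cut $\mathcal N$ is tight, since otherwise (3) would give an improvement. Therefore

$$0\le c_{\mathcal N\setminus j}(\boldsymbol\tau)-c_{\mathcal N}(\boldsymbol\tau)\le\tau_jf_j(\mathcal N\setminus j)-\tau_0\Delta_j .$$

As $\tau_0\ge\frac12$, the lower bound on $\tau_j$ follows.

3) Regard (8) as a linear program in the $D-1$ variables $(\boldsymbol\tau,R)$, and take an optimal vertex. At least $D-1$ constraints are active there, and by part 2 they are all cuts. By strict submodularity, no two tight cuts are incomparable. A chain of $D-1$ cuts is $B_1,\dots,B_{D-1}$ after renumbering. ∎

**Theorem 3.** For a clustered channel with PSK or constant-envelope inputs,

$$C=R^*.$$

For a clustered channel with the power constraint,

$$R^*\le C\le R^*+2e^{-\omega/(32\varepsilon)}.$$

*Proof.* The upper bounds follow from Theorem 1 and Lemma 2. For the lower bound, take the schedule and numbering in (9), and set

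$$d_i^j=f_D(B_i\setminus j)-f_D(B_{i-1}\setminus j). \tag{10}$$

For $j\neq0$, also let $m_i^j=f_j(B_i\setminus j)-f_j(B_{i-1}\setminus j)$. Then $m_i^j\ge\gamma>F\ge d_i^j$ for $i\ne j$. Put $r_i^j=m_i^j-d_i^j$ for $i<j$.

We have $d_i^j+r_i^j\le m_i^j$ for all $i\ne j$. By submodularity, $\sum_{i\in A}d_i^j\le f_D(A)$ and $\sum_{i\in A}m_i^j\le f_j(A)$. So (7) holds.

No flow enters $B_k$. The flow leaving it in segment $j$ is $\tau_jf_D(B_k\setminus j)$ if $j\le k$, and $\tau_jf_j(B_k)$ if $j>k$. The total is $c_{B_k}(\boldsymbol\tau)=R^*$ for every $k$. Hence the flow is conserved at each relay and has value $R^*$. Apply Theorem 2. ∎

### B. Balanced Channels Under the Power Constraint

Write $s=S_{1D}$. While relay $j$ listens, it gains $\Gamma(S_{1j})-\Gamma(s)$ over the direct link, and the destination loses $\Delta_j$. We call the channel *balanced* if the ratio

$$\nu=\frac{\Delta_j}{\Gamma(S_{1j})-\Gamma(s)}$$

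is the same for all relays. The next result does not use Definition 1.

**Theorem 4.** Consider a balanced channel with the power constraint. Suppose that (6) holds, that $S_{1j}\ge\varepsilon$ for every relay $j$, and that

$$\frac{S_{ij}}{1+S_{1j}}\ge\frac{S_{iD}}{1+s}\qquad\text{for all distinct relays }i,j.$$

Then

$$C=\frac{\Gamma(\varepsilon)+\nu\,\Gamma(s)}{1+\nu}.$$

*Proof.* Here $F=\Gamma(\varepsilon)$. Since $\Delta_j\le F-\Gamma(s)\le\Gamma(S_{1j})-\Gamma(s)$, we have $0<\nu\le1$. Let $u=\sum_j\tau_j[\Gamma(S_{1j})-\Gamma(s)]$. Lemma 1 gives

$$I_n\le F-\nu u-\delta,\qquad I_n\le\Gamma(s)+u+\delta .$$

Adding $\nu$ times the second inequality to the first proves the converse.

For achievability, use (10), so that $d_1^j=\Gamma(s)$. Set $r_1^j=\Gamma(S_{1j})-\Gamma(s)$ and all other $r_i^j$ to zero. For $A\subseteq\mathcal R\setminus j$, submodularity and the assumption on $S_{ij}$ give

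$$\sum_{i\in A}d_i^j\le f_D(A\cup1)-\Gamma(s)\le f_j(A\cup1)-\Gamma(S_{1j})\le f_j(A).$$

This verifies (7) for both $A$ and $A\cup1$.

Conservation at relay $j$ reads $\tau_j=\sum_{l\ne j}\tau_ld_j^l/r_1^j$, where $l$ ranges over the segments. The right-hand sides sum to at most $(F-\Gamma(s))/\min_jr_1^j\le1$. So they define a continuous map from the simplex $\{\boldsymbol\tau\ge0:|\boldsymbol\tau|\le1\}$ to itself, which has a fixed point.

At that point the flow leaving the source, $\Gamma(s)+u$, equals the flow entering the destination, $F-\nu u$. Their common value is the stated rate. ∎

**Corollary 1.** The capacities in Theorem 4 and in the exact case of Theorem 3 are strictly below the cut-set bound [2, Theorem 1].

*Proof.* The schedules used have all $\tau_j>0$, by Lemma 2 or by the fixed-point equation. They satisfy $c_B(\boldsymbol\tau)\ge C$ for all $B$, because by (7) the flow leaving $B$ is at most $c_B(\boldsymbol\tau)$.

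With nominal inputs, the cut-set value of $B$ is

$$c_B(\boldsymbol\tau)+\sum_{j\in\mathcal R\setminus B}\tau_j\,[f_{\{j,D\}}(B)-f_j(B)]. \tag{11}$$

Each bracket is at least $I(X_1;Y_D\mid Y_j,X_{B\setminus1})=\iota(S_{1j}+s)-\iota(S_{1j})$. Here $\iota(x)$ is the mutual information of one nominal input at signal-to-noise ratio $x$. Its derivative is the minimum mean-square error [16], which is positive.

So (11) exceeds $C$ for every $B\ne\mathcal N$. Lowering all $\tau_j$ slightly makes it exceed $C$ for $B=\mathcal N$ as well. ∎

### C. An Algorithm for a Distant Destination

Fix the cluster, and let $S_{iD}=\varepsilon g_i$ with fixed $g_i>0$ summing to one. By Lemma 2, solving (8) amounts to finding the right order of the relays.

---

**Algorithm 1**

1. Set $B=\{1\}$, $T=0$, and $w_j=g_j$ for every relay $j$.
2. Let $j^*$ minimize $w_j/f_j(B)$ over the relays $j\notin B$, and let $y$ be the minimum. Subtract $yf_j(B)$ from $w_j$ for each such $j$. Add $y$ to $T$, set $T_{j^*}=T$, and add $j^*$ to $B$. Repeat until $B=\mathcal N$.
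3. Number the relays in order of entry, and solve $c_{B_1}(\boldsymbol\tau)=\dots=c_{B_{D-1}}(\boldsymbol\tau)$.

---

The algorithm uses $O(D^2)$ evaluations of the functions $f_k$ and $O(D^3)$ arithmetic operations.

Let $R_{\rm cut}$ be the cut-set bound. Let $R_{\rm DF}$ be the DF rate of [2] with nominal inputs, maximized over schedules and decoding orders.

**Theorem 5.** Under either input constraint, as $\varepsilon\to0$,

$$C=F-\varepsilon^2\sum_{j\in\mathcal R}g_jT_j+O(\varepsilon^3),\qquad R_{\rm cut}-C=\Omega(\varepsilon^3),\qquad C-R_{\rm DF}=\Omega(\varepsilon^2).$$

If the minimizer in Step 2 is always unique, then Algorithm 1 solves (8) exactly for all sufficiently small $\varepsilon$.

The proof is in Appendix C.

## VI. A Numerical Example

Under the power constraint, let every link within the cluster have signal-to-noise ratio $a$, and every link to the destination have signal-to-noise ratio $s$. If $(D-1)s\le a$ and $s\le a^2/(1+2a)$, then Theorem 4 gives

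$$C=\frac{\Gamma(a)\,\Gamma((D-1)s)-\Gamma(s)\,\Gamma((D-2)s)}{\Gamma(a)-\Gamma(s)+\Gamma((D-1)s)-\Gamma((D-2)s)} .$$

With three relays, $a=100$, and $s=10$, the capacity is about $3.566$ nats per channel use. With full-duplex relays it would be $\Gamma(40)\approx3.714$ [1].

## VII. Reflections

In the cases solved exactly here, the relays need only decode and route parts of the message. Forwarding noise, or letting two relays listen together, gains nothing. The gap observed in [2] has two causes. Full decoding keeps each relay listening longer than necessary, and the cut-set bound does not charge for forwarded noise.

We have not proved that $C=R^*$ exactly for unbalanced channels under the power constraint. The obstacle is that very large symbols from two nodes can cancel at a relay without cancelling at the destination. The term $\eta$ bounds their contribution. The thresholds in Definition 1 are conservative, especially in case (b). Schedules that depend on the data are outside our model.

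## Appendix A: Single-Letter Inequalities

Write $\mathrm{KL}$ for relative entropy. Let $\|x\|=\max_i|x_i|$ and

$$\Theta(x)=4\varepsilon\|x\|^2\,\mathbf 1\{\|x\|^2>1/(8\varepsilon)\}.$$

We use two elementary facts. First, let $\zeta$ be a sum of independent terms, each circular Gaussian or uniform on a circle centred at zero. Then $E|\zeta|^4\le2(E|\zeta|^2)^2$.

Second, for $V_t=(O^{t-1},E_{t+1}^n)$, telescoping $I(U;O^t,E_{t+1}^n)$ gives

$$I(U;E^n)-I(U;O^n)=\sum_{t=1}^n\big[I(U;E_t|V_t)-I(U;O_t|V_t)\big] \tag{12}$$

whenever these informations are finite.

### A. Comparing a Relay With the Destination

Fix a relay $j$ and a nonempty set $A\subseteq\mathcal N\setminus j$. Let $\mathsf P_x$ and $\mathsf Q_x$ be the output laws at $j$ and at $D$ when $A$ sends $x$ and the other nodes are silent.

Let $(U,Y)$ have an *arbitrary* joint law, with $Y$ in the output space of relay $j$. Let $X$ be a function of $U$ that takes values in the input alphabet of $A$ and has finite second moment. With $Y_D\sim\mathsf Q_X$, define

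$$e=I(X;Y_D)-I(U;Y)-E\,\mathrm{KL}(P_{Y|U}\|\mathsf P_X).$$

**Lemma 3.** In cases (a) and (b), $e\le0$. In case (c), $e\le E\,\Theta(X)$. If $A=\{1\}$ and $S_{1j}>2S_{1D}$, then $e\le0$ with no further assumption on the gains.

*Proof.* We may assume that the subtracted terms are finite. Let $q_x=(\int\sqrt{d\mathsf P_x\,dP_Y})^2$. By Jensen's inequality, any law $\mu$ satisfies $\mathrm{KL}(\mu\|P_Y)+\mathrm{KL}(\mu\|\mathsf P_x)\ge-\log q_x$. Hence

$$e\le I(X;Y_D)+E\log q_X. \tag{13}$$

The inner product of $\sqrt{\mathsf P_x}$ and $\sqrt{\mathsf P_{x'}}$ is

$$\beta(x,x')=E\exp(-|\zeta|^2/4),\qquad\zeta=\sum_{i\in A}\sqrt{S_{ij}}H_{ij}(x_i-x_i').$$

*Case (b).* Let $x\ne x'$. Given all phases but one, $\zeta$ is uniform on a circle of radius $\varrho\ge4\sqrt\sigma/M$. So, with $\theta$ a uniform angle,

$$\beta(x,x')\le E\exp(-\varrho^2\sin^2\theta/4)\le\frac{\sqrt\pi}{\varrho}\le\frac{M}{2\sqrt\sigma}. \tag{14}$$

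Put $\kappa=\exp(-4\varepsilon)$. There are at most $M^{D-2}$ input vectors. By (14), the Gram matrix of the $\sqrt{\mathsf P_x}$ has norm at most $1+\kappa^2/2$. Hence $\sum_xq_x\le1+\kappa^2/2$. We also have $q_x\le1$ and

$$\mathrm{KL}(\mathsf Q_x\|\mathsf Q_{x'})=\sum_iS_{iD}|x_i-x_i'|^2\le-\log\kappa .$$

By (13), it suffices to find a law $\mathsf Q$ with $\mathrm{KL}(\mathsf Q_x\|\mathsf Q)\le-\log q_x$ for all $x$.

If some $q_{x_0}\ge1-\kappa/2$, then every other $q_x$ is at most $\kappa$, and $\mathsf Q=\mathsf Q_{x_0}$ works.

Otherwise, choose a probability vector $p$ with $p_x\ge q_x/(1+\kappa^2/2)\ge q_x-\kappa^2/2$, and let $\mathsf Q=\sum_xp_x\mathsf Q_x$. Convexity of log-sum-exp gives, as in [17],

$$\exp\{-\mathrm{KL}(\mathsf Q_x\|\mathsf Q)\}\ge p_x+(1-p_x)\kappa\ge q_x+\kappa(1-q_x)-\kappa^2/2\ge q_x .$$

*Cases (a) and (c).* Let $X'$ be an independent copy of $X$. We have $-\log q_x\ge\|\sqrt{\mathsf P_x}-\sqrt{P_Y}\|_2^2$. The mean squared distance of $\sqrt{\mathsf P_X}$ from a fixed vector is at least its variance, which is $E[1-\beta(X,X')]$. Also, $I(X;Y_D)\le\sum_iS_{iD}\operatorname{Var}X_i$. So (13) gives

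$$e\le E\Big[\tfrac12\sum_{i\in A}S_{iD}|X_i-X_i'|^2-1+\beta(X,X')\Big]. \tag{15}$$

Fix $x\neq x'$, and put $\rho=\|x-x'\|^2$ and $\xi=|\zeta|^2/4$. Then $E\xi\ge\sigma\rho/4$. By the Cauchy–Schwarz inequality and the fourth-moment bound,

$$1-\beta(x,x')\ge E\frac{\xi}{1+\xi}\ge\frac{(E\xi)^2}{E\xi+E\xi^2}\ge\frac{E\xi}{1+2E\xi}\ge\frac{\sigma\rho}{4+2\sigma\rho}.$$

The integrand in (15) is therefore at most $\varepsilon\rho/2-\sigma\rho/(4+2\sigma\rho)$. It is nonpositive when $\varepsilon(2+\sigma\rho)\le\sigma$.

In case (a) this always holds, because $\rho\le4$. In case (c) it holds for $\rho\le1/(2\varepsilon)$, because $\varepsilon\le\sigma/4$. Since $\rho\le4\max(\|X\|^2,\|X'\|^2)$, for any $z>0$ we have

$$E[\rho\,\mathbf1\{\rho>z\}]\le8E[\|X\|^2\mathbf1\{\|X\|^2>z/4\}]. \tag{16}$$

Taking $z=1/(2\varepsilon)$ proves case (c).

*One transmitter.* Write $a=S_{1j}$ and $s=S_{1D}$. By data processing, we may undo the phase rotation and discard the phase. Then $\mathsf P_x=\mathcal{CN}(\sqrt a\,x,1)$.

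Append $k-1$ independent $\mathcal{CN}(0,1)$ variables to $Y$, and apply a unitary matrix whose first column has all entries $1/\sqrt k$. Call the result $O^k$. This preserves both subtracted terms in $e$. It turns $\mathsf P_x$ into the $k$-fold product of $\mathcal{CN}(\sqrt{a/k}\,x,1)$.

Let $E_1,\dots,E_k$ be conditionally independent $\mathcal{CN}(\sqrt{s/k}\,X,1)$ given $(U,O^k)$. Then $I(U;E^k)=I(X;Y_D)$ and $P_{O_t|U,V_t}=P_{O_t|U,O^{t-1}}$.

By (12) and the chain rule for relative entropy, $e$ is a sum of $k$ quantities of the same form. The $t$-th is conditioned on $V_t$, and has signal-to-noise ratios $a/k$ and $s/k$. For each of them, the integrand in (15) is

$$\frac{s\rho}{2k}-1+\exp\Big(-\frac{a\rho}{4k}\Big).$$

Since $a>2s$, this is nonpositive for $\rho\le kz_0$, where $z_0>0$ depends only on $a$ and $s$. By (16),

$$e\le4s\,E[|X|^2\mathbf1\{|X|^2>kz_0/4\}].$$

The right-hand side tends to zero as $k\to\infty$. ∎

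### B. Optimality of the Nominal Inputs

**Lemma 4.** Let $J$ be a nonempty set of receivers, and let $A\subseteq\mathcal N\setminus J$. Let $X=X_A$ have any joint law that meets the input constraint, with the other nodes silent. Then $I(X;Y_J)\le f_J(A)$. In case (c), if $J\subseteq\mathcal R$, then

$$I(X;Y_J)+E\,\Theta(X)\le f_J(A)+\eta .$$

*Proof.* Let $G$ be the law of $Y_J$ under nominal inputs. Then

$$I(X;Y_J)+\mathrm{KL}(P_{Y_J}\|G)=E\,\mathrm{KL}(P_{Y_J|X}\|G)\le f_J(A). \tag{17}$$

For PSK, the last inequality holds with equality. Indeed, rotating an input is equivalent to shifting its phases, so $\mathrm{KL}(P_{Y_J|x}\|G)$ does not depend on $x$.

Under the power constraint, $\mathrm{KL}(P_{Y_J|x}\|G)$ is a constant plus $x^\dagger E[\mathbf H^\dagger(\mathbf I+\mathbf H\mathbf H^\dagger)^{-1}\mathbf H]x$, where $\mathbf H$ is the channel matrix. By phase symmetry, the expected matrix is diagonal and nonnegative. So the mean is largest at unit powers, where it equals $f_J(A)$.

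For the second claim, choose $j\in J$. Let $\lambda=\omega/(2\sigma)$, and define a function of the complex sample received at $j$:

$$\psi(y)=\lambda|y|^2\,\mathbf1\{|y|^2>\sigma/(16\varepsilon)\}.$$

Under $G$, $|y|^2$ is exponential with mean at most $1/(2\lambda)$. Direct integration gives

$$\log E_G\exp\psi\le2\exp\{-\lambda\sigma/(16\varepsilon)\}=\eta .$$

The Donsker–Varadhan inequality then gives $E\psi\le\mathrm{KL}(P_{Y_J}\|G)+\eta$.

Given $X=x$, the variable $|y|^2$ has mean $v\ge\sigma\|x\|^2$ and second moment at most $2v^2$. By the Paley–Zygmund inequality, it exceeds $v/2$ with probability at least $1/8$. So if $\|x\|^2>1/(8\varepsilon)$,

$$E[\psi\mid X=x]\ge\lambda v/16\ge\omega\|x\|^2/32\ge\Theta(x).$$

Thus $E\,\Theta(X)\le E\psi$. Combining this with (17) completes the proof. ∎

## Appendix B: Proof of Lemma 1

### A. States With Several Listening Relays

Let $\mathbf 1_L$ be the indicator vector of $L\subseteq\mathcal R$. If $L\subseteq B$, submodularity gives

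$$f_D(B\setminus L)\le f_D(B)-\sum_{j\in L}[f_D(B)-f_D(B\setminus j)]=c_B(\mathbf1_L). \tag{18}$$

If $J=L\setminus B$ is nonempty and $\gamma\ge F$, then (1), the definition of $\gamma$, and (2) give

$$f_J(B\setminus L)\le\sum_{j\in J}f_j(B)-(|L|-1)\gamma\le c_B(\mathbf1_L). \tag{19}$$

For $B=\{1\}$ under the power constraint, the conclusion of (19) also follows from (6). Indeed, (6) implies $\Gamma(x+y)+\Gamma(S_{1D})\le\Gamma(x)+\Gamma(y)$ for $x,y\ge a$. By induction on $|L|$,

$$\Gamma\Big(\sum_{j\in L}S_{1j}\Big)\le\sum_{j\in L}\Gamma(S_{1j})-(|L|-1)\Gamma(S_{1D})=c_{\{1\}}(\mathbf1_L).$$

Since $c_B$ is affine, $\sum_tc_B(\mathbf1_{L_t})=n\,c_B(\boldsymbol\tau)$.

### B. The Cut Around the Destination

All inputs are functions of $\Xi$. By Lemma 4 and (18),

$$nI_n+n\delta=I(\Xi;Y_D^n)\le\sum_tf_D(\mathcal N\setminus L_t)\le n\,c_{\mathcal N}(\boldsymbol\tau).$$

This is (4).

### C. The Other Cuts

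Fix $B\ne\mathcal N$. Let $U$ consist of $W$ and all noises and phases at the relays in $B$. Put $A_t=B\setminus L_t$, $J_t=L_t\setminus B$, and $\mathcal T=\{t:J_t\ne\emptyset\}$. Define

$$O_t=\begin{cases}Y_{J_t,t},&t\in\mathcal T,\\ Y_{D,t},&t\notin\mathcal T.\end{cases}$$

The inputs at time $t$ of the relays outside $B$ are functions of $O^{t-1}$. By induction on $t$, all inputs at time $t$ are functions of $(U,O^{t-1})$. This accounts for the links that cross the cut in either direction.

Let $X_t$ be the input vector of $A_t$. Let $\tilde O_t$ be $O_t$ with the signals from outside $B$ subtracted and their phases discarded. Then

$$I(U;O^n)=\sum_tI(X_t;\tilde O_t\mid O^{t-1})\le\sum_tI(X_t;\tilde O_t). \tag{20}$$

Apply (12) with $E^n=Y_D^n$, so that $V_t=(O^{t-1},Y_{D,t+1}^n)$. The terms with $t\notin\mathcal T$ vanish. For $t\in\mathcal T$, define

$$\ell_t=I(O_t;Y_{D,t+1}^n\mid U,O^{t-1})=E\,\mathrm{KL}(P_{O_t|U,V_t}\|P_{O_t|U,O^{t-1}}).$$

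Condition on a value of $V_t$. The inputs outside $B$ are then fixed, and $X_t$ is a function of $U$. The destination's noise and phases at time $t$ are independent of $(U,V_t)$, because the destination never transmits. The law $P_{O_t|U,O^{t-1}}$ is the channel law.

We may therefore apply Lemma 3 under this conditioning, with $Y$ the component of $\tilde O_t$ at any one relay in $J_t$. By data processing, passing from $O_t$ to $Y$ increases neither the mutual information nor the relative entropy. Averaging over $V_t$ gives

$$I(U;Y_{D,t}|V_t)-I(U;O_t|V_t)\le\ell_t+e_t. \tag{21}$$

Here $e_t=0$ in cases (a) and (b), and $e_t=E\,\Theta(X_t)$ in case (c). We may also take $e_t=0$ when $B=\{1\}$ and (6) holds, since (6) implies $S_{1j}>2S_{1D}$.

The components of $O^{t-1}$ at times outside $\mathcal T$ are destination outputs. So, for $t\in\mathcal T$,

$$\ell_t\le I\big(O_t;Y_D^n\mid U,(O_{t'})_{t'\in\mathcal T,\,t'<t}\big).$$

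Both $O_{\mathcal T}$ and $U$ are functions of $\Xi$, and $W$ is a function of $U$. The chain rule therefore gives

$$\sum_{t\in\mathcal T}\ell_t\le I(O_{\mathcal T};Y_D^n\mid U)\le I(\Xi;Y_D^n\mid W)=n\delta. \tag{22}$$

Set $e_t=0$ for $t\notin\mathcal T$. Combining (12) with (20)–(22), and then using Lemma 4 and part A, we obtain

$$nI_n\le I(U;Y_D^n)\le\sum_t\big[I(X_t;\tilde O_t)+e_t\big]+n\delta\le\sum_tc_B(\mathbf1_{L_t})+n\eta+n\delta .$$

The term $n\eta$ is absent when all $e_t$ are zero. This proves the remaining claims. ∎

## Appendix C: Proof of Theorem 5

We have $f_D(A)=\varepsilon\sum_{i\in A}g_i+O(\varepsilon^2)$. This is immediate for Gaussian inputs. For PSK, condition on the phases and let $\zeta$ be the noiseless received signal. It has mean zero, and $|\zeta|^2=O(\varepsilon)$. The mutual information is $E|\zeta|^2-\mathrm{KL}(P_{\zeta+Z}\|P_Z)$. The relative entropy is at most the $\chi^2$-divergence, which is $E\exp(2\,\mathrm{Re}\,\zeta\bar\zeta')-1=O(\varepsilon^2)$ for an independent copy $\zeta'$.

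By Theorem 3, it suffices to prove the claims with $R^*$ in place of $C$. Let $\boldsymbol\tau^*$ be optimal in (8). By Lemma 2, each $\tau_j^*$ is of exact order $\varepsilon$.

### A. The Algorithm and the Expansion

Number the relays as in Step 3. For $1\le k\le D-2$, write

$$c_{B_k}(\boldsymbol\tau)-c_{\mathcal N}(\boldsymbol\tau)=(K\boldsymbol\tau-\boldsymbol b)_k,\qquad c_{\mathcal N}(\boldsymbol\tau)=F-\boldsymbol\Delta\cdot\boldsymbol\tau .$$

Then $b_k=\varepsilon\sum_{j>k}g_j+O(\varepsilon^2)$ and $K=K^0+O(\varepsilon)$, where $K^0_{kj}=f_j(B_k)\mathbf1\{j>k\}$. The matrix $K^0$ is triangular and invertible.

So Step 3 returns $\boldsymbol\tau=K^{-1}\boldsymbol b=\varepsilon\boldsymbol\tau^0+O(\varepsilon^2)$. Subtracting consecutive equations gives

$$\tau_j^0f_j(B_{j-1})=g_j+\sum_{i>j}\tau_i^0\,[f_i(B_j)-f_i(B_{j-1})].$$

By backward induction, all $\tau_j^0$ are positive. Hence $\boldsymbol\tau$ is a schedule for small $\varepsilon$. At this schedule, submodularity gives, for every cut $B$,

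$$c_B-c_{B_1}=\sum_{k\in B\setminus1}(c_{B\cap B_k}-c_{B\cap B_{k-1}})\ge\sum_{k\in B\setminus1}(c_{B_k}-c_{B_{k-1}})=0 .$$

The value of $\boldsymbol\tau$ in (8) is therefore $c_{\mathcal N}(\boldsymbol\tau)=F-\boldsymbol z\cdot\boldsymbol b$, where $K^{\mathsf T}\boldsymbol z=\boldsymbol\Delta$.

Let $y_k\geq0$ be the $k$-th minimum in Step 2. By construction, $\sum_{k<j}y_kf_j(B_k)=g_j$. Hence $\boldsymbol z=\varepsilon\boldsymbol y+O(\varepsilon^2)$.

For any $\boldsymbol\mu\ge0$ with $\sum_k\mu_k\le1$, averaging the cuts $B_k$ and $\mathcal N$ at $\boldsymbol\tau^*$ gives

$$R^*\le F-\boldsymbol\mu\cdot\boldsymbol b+(K^{\mathsf T}\boldsymbol\mu-\boldsymbol\Delta)\cdot\boldsymbol\tau^* .$$

If Step 2 has no ties, then all $y_k>0$. For small $\varepsilon$ we may then take $\boldsymbol\mu=\boldsymbol z$, which shows that $\boldsymbol\tau$ is optimal.

In general, take $\boldsymbol\mu=\varepsilon\boldsymbol y$. The last term is $O(\varepsilon^3)$, so $R^*=F-\varepsilon\boldsymbol y\cdot\boldsymbol b+O(\varepsilon^3)$. Since $T_j=\sum_{k<j}y_k$, this is the stated expansion.

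### B. The Gap to the Cut-Set Bound

At $\boldsymbol\tau^*$, the sum in (11) is $\Omega(\varepsilon^2)$ for every $B\ne\mathcal N$. Lower each $\tau_j^*$ by $h\varepsilon^2$, for a small constant $h>0$. These cuts still exceed $R^*$ by $\Omega(\varepsilon^2)$. The value of the cut $\mathcal N$ rises by $h\varepsilon^2\sum_j\Delta_j=\Omega(\varepsilon^3)$.

### C. The Gap to Decode-Forward

Take an optimal DF schedule, with the relays numbered in decoding order and with listening fractions $\boldsymbol\tau$. The reception rates of [2], together with (18), give

$$R_{\rm DF}\le\tau_jf_j(B_{j-1})\quad(j\in\mathcal R),\qquad R_{\rm DF}\le c_{\mathcal N}(\boldsymbol\tau).$$

We may assume that $R_{\rm DF}\ge R^*-\varepsilon^2=F-O(\varepsilon^2)$. The two inequalities then show that each $\tau_j$ is of exact order $\varepsilon$.

Put $\boldsymbol\tau'=(1-g_1/2)\boldsymbol\tau$. For $B\ne\mathcal N$, the first relay $j$ outside $B$ satisfies $B_{j-1}\subseteq B$. So, for small $\varepsilon$,

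$$c_B(\boldsymbol\tau')\ge\varepsilon g_1+(1-g_1/2)R_{\rm DF}-O(\varepsilon^2)>F .$$

Hence $R^*\ge c_{\mathcal N}(\boldsymbol\tau')=c_{\mathcal N}(\boldsymbol\tau)+\frac{g_1}2\boldsymbol\Delta\cdot\boldsymbol\tau\ge R_{\rm DF}+\Omega(\varepsilon^2)$. ∎
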